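# A gap in the error bound exponent for constrained optimization on compact Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for stochastic optimization on a compact manifold under a constraint $c(x)\in\mathcal C$ are stated in terms of an error bound exponent $\theta\ge1$. We ask which exponents can occur. If the error bound holds on the whole manifold, the constraint is void. If it holds only near the feasible set and $c$ has a Lipschitz Jacobian, there is a gap: for any number of equalities and at most one inequality, an error bound with $\theta<3/2$ implies one with $\theta=1$, with dimension-free constants. For equalities we also find the sharp constant at the threshold. With two inequalities every exponent in $[1,2)$ occurs, and a cone reducible set has the gap exactly when it has no corner. The gap makes the optimal complexity discontinuous in $\theta$. With at most one inequality, an $\epsilon$-stationary point costs $\Theta(\epsilon^{-2})$ constraint evaluations for all $\theta<3/2$ and $\Theta(\epsilon^{-\theta-1})$ for $3/2\le\theta<2$. With two or more, it costs $\Theta(\epsilon^{-\theta-1})$ throughout.

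## 1. Introduction

We study the problem
$$\min_{x\in\mathcal M}\ f(x):=\mathbb E[\tilde f(x,\xi)]\quad\text{s.t.}\quad c(x)\in\mathcal C,\tag{1.1}$$
where $\mathcal M$ is a compact submanifold of a Euclidean space, $c$ is a map into $\mathbb R^m$ with Lipschitz Jacobian, and $\mathcal C$ is closed and convex. Write $d(x)=\operatorname{dist}(c(x),\mathcal C)$ and $g=d^2/2$. Penalty and smoothing methods for (1.1) are analyzed under the error bound condition
$$\|\operatorname{grad}g(x)\|\ge\zeta\,d(x)^\theta.\tag{1.2}$$

The case $\theta=1$ is a standard regularity condition [2, 16]. Goyens and Grapiglia [11] require it only near the feasible set. Lu, Mei and Xiao [14] allowed any $\theta\ge1$ for equality constraints over a convex set, and obtained the complexity $\tilde{\mathcal O}(\epsilon^{-\max\{\theta+2,2\theta\}})$. Deng, Peng and Wu [9] stated the same bound for (1.1). These bounds deteriorate continuously as $\theta$ moves away from $1$. This raises a prior question: can a smooth constraint on a manifold be only slightly degenerate, and if so, what does that cost?

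For $\theta<2$, condition (1.2) implies the Hölder error bound $d(x)\ge\kappa\operatorname{dist}(x,\mathcal X)^\gamma$, where $\mathcal X$ is the feasible set and $\gamma=1/(2-\theta)$. Such bounds also appear in the analysis of Levenberg–Marquardt methods [1, 17]. Two obstructions to $1<\gamma<2$ are familiar. At an isolated solution of a system of equations, a kernel vector of the Jacobian forces $\gamma\ge2$. At a critical point, a function with Lipschitz gradient that is not locally constant has no Łojasiewicz exponent below $1/2$. For nonisolated solutions, the closest results we know are those of Behling and Iusem [3] and Rebjock and Boumal [15]. They assume a linear error bound and deduce that the solution set is a manifold. We show when the linear bound is itself automatic.

On the complexity side, Cartis, Gould and Toint [7] obtained $\mathcal O(\epsilon^{-2})$ evaluations for an exact penalty method with bounded penalty parameter, and stochastic penalty methods were studied in [18]. Lower bounds of order $\epsilon^{-2}$ are known without constraints [6] and with convex constraints [12]. They do not involve $\theta$.

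### 1.1. Contributions

- We determine which exponents in $[1,2)$ occur for every cone reducible set $\mathcal C$. If $\mathcal C$ has no corner, the interval $(1,3/2)$ is missing. Otherwise nothing is missing (Theorems 3.2 and 3.3). No analyticity is assumed, and solutions need not be isolated.
- For equations with an $L$-Lipschitz Jacobian, we show that the quadratic bound $\|c(x)\|\ge\kappa\operatorname{dist}(x,\mathcal X)^2$ implies a linear one when $\kappa>L$, and not when $\kappa=L$ (Theorem 3.4).
- For each number of equalities and inequalities and each $\theta\in[1,2)$, we find the optimal number of constraint evaluations up to a constant factor (Corollary 3.7). With at most one inequality it jumps from $\epsilon^{-2}$ to $\epsilon^{-5/2}$ at $\theta=3/2$. The lower bounds hold on unit spheres and against randomized algorithms.

**Table 1.** Results for $1\le\theta<2$. An evaluation returns $c$ and its Jacobian. Each iteration of our method solves a convex subproblem, whereas the methods of [9, 14] take a gradient step.

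| | Exponents that occur | Evaluations, $\theta<\frac32$ | Evaluations, $\theta\ge\frac32$ | Samples |
|---|---|---|---|---|
| [9, 14] | not studied | $\tilde{\mathcal O}(\epsilon^{-\theta-2})$ | $\tilde{\mathcal O}(\epsilon^{-\theta-2})$ | $\tilde{\mathcal O}(\epsilon^{-\theta-2})$ |
| **This paper**, at most one inequality | $\{1\}\cup[\frac32,2)$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-\theta-1})$ | $\mathcal O(\epsilon^{-3})$ |
| **This paper**, two or more inequalities | $[1,2)$ | $\Theta(\epsilon^{-\theta-1})$ | $\Theta(\epsilon^{-\theta-1})$ | $\mathcal O(\epsilon^{-3})$ |

### 1.2. Notations

Norms are Euclidean or operator norms, and distances are measured in the ambient space. The Jacobian of $c$ is $\nabla c$, the projection onto a set $S$ is $\mathcal P_S$, and $N_{\mathcal C}$ is the normal cone. We put $t_+=\max\{t,0\}$, and write $a\asymp b$ when each side is at most a constant times the other. Throughout,
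$$\mathcal X=\{x\in\mathcal M:c(x)\in\mathcal C\},\qquad r(x)=\operatorname{dist}(x,\mathcal X),\qquad \mathcal C_{m_1,m_2}=\{0\}^{m_1}\times(-\infty,0]^{m_2}.$$

## 2. Preliminary

### 2.1. Riemannian optimization

Let $\mathcal R$ be a retraction on $\mathcal M$. By compactness [5, 10], there are $\alpha,\beta\ge1$ such that, for all $x,x'\in\mathcal M$ and $\eta\in T_x\mathcal M$,
$$\|\mathcal R_x(\eta)-x\|\le\alpha\|\eta\|,\quad \|\mathcal R_x(\eta)-x-\eta\|\le\beta\|\eta\|^2,\quad \operatorname{dist}(x'-x,T_x\mathcal M)\le\beta\|x'-x\|^2.\tag{2.1}$$
We use a linear nonexpansive vector transport $\mathcal T$, such as orthogonal projection. With $J_x=\nabla c(x)\mathcal P_{T_x\mathcal M}$, we have
$$\operatorname{grad}g(x)=J_x^\top\big(c(x)-\mathcal P_{\mathcal C}(c(x))\big).$$

### 2.2. Cone reducible sets

**Definition 2.1** ([4]). A closed convex set $\mathcal C$ is *cone reducible* if, near each $\bar y\in\mathcal C$, it coincides with $\Xi^{-1}(\mathcal K)$, where $\mathcal K$ is a pointed closed convex cone and $\Xi$ is a $C^2$ submersion with $\Xi(\bar y)=0$.

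Polyhedra, convex bodies with $C^2$ boundary, second-order cones, semidefinite cones and their products are cone reducible. Since $\Xi$ is a submersion,
$$\operatorname{dist}(y,\mathcal C)\asymp\operatorname{dist}(\Xi(y),\mathcal K)\quad\text{near }\bar y.\tag{2.2}$$
We call $\bar y$ a *corner* if $\dim\mathcal K\ge2$. Equivalently, the tangent cone of $\mathcal C$ at $\bar y$ is neither a subspace nor half of a subspace. Thus $\mathcal C_{m_1,m_2}$ has a corner exactly when $m_2\ge2$.

### 2.3. Stationary point and oracle model

We use the notion of [9, Definition 2.9].

**Definition 2.2.** A random point $x\in\mathcal M$ is $\epsilon$-*stationary* if there are $y\in\mathcal C$ and $z\in N_{\mathcal C}(y)$ such that $\|c(x)-y\|\le\epsilon$ surely and $\mathbb E\|\operatorname{grad}f(x)+J_x^\top z\|\le\epsilon$.

An algorithm knows $\mathcal M$ and $\mathcal C$, and may be adaptive and randomized. A *constraint evaluation* at a point of $\operatorname{conv}\mathcal M$ returns $c$ and $\nabla c$. Complexity bounds must be independent of the dimension of $\mathcal M$.

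## 3. Error bound exponents and complexity

**Assumption 1.**

- **A.** $\mathcal M$ is a compact embedded submanifold without boundary, and $\mathcal X\neq\emptyset$.
- **B.** On $\operatorname{conv}\mathcal M$, we have $\|\nabla c\|\le L_c$, and $\nabla c$ is $L_{\nabla c}$-Lipschitz.
- **C.** On $\mathcal M$, we have $\|\operatorname{grad}f\|\le L_f$, $\max f-\min f\le\Delta$, and $f(\mathcal R_x(\eta))\le f(x)+\langle\operatorname{grad}f(x),\eta\rangle+\frac{L_{\nabla f}}2\|\eta\|^2$.
- **D.** The gradient $\operatorname{grad}\tilde f(x,\xi)$ is unbiased with variance at most $\sigma^2$, and $\mathbb E\|\operatorname{grad}\tilde f(\mathcal R_x(\eta),\xi)-\mathcal T\operatorname{grad}\tilde f(x,\xi)\|^2\le\tilde L^2\|\eta\|^2$.

Only A and B are used in Section 3.1. We take $L_c,L_f\ge1$ and put $\Lambda=\max\{L_{\nabla f}/2,\ \alpha^2L_{\nabla c}/2+\beta L_c\}$. By (2.1), the estimates
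$$\|c(x')-c(x)-J_x(x'-x)\|\le\Lambda\|x'-x\|^{1+\nu},\qquad \|c(\mathcal R_x(\eta))-c(x)-J_x\eta\|\le\Lambda\|\eta\|^{1+\nu}\tag{3.1}$$
hold with $\nu=1$.

In [9], condition (1.2) is required at every point of $\mathcal M$. This leaves only trivial constraints.

**Proposition 3.1.** *If (1.2) holds on all of $\mathcal M$ with $\zeta>0$, then $\mathcal X=\mathcal M$.*

*Proof.* At a maximizer of $g$ the Riemannian gradient vanishes, so (1.2) gives $\max g=0$. ∎

We therefore use the local form, as [11] does for $\theta=1$.

**Assumption 2** ($\mathrm{EB}(\theta)$). There are $\zeta,\delta\in(0,1]$ such that (1.2) holds whenever $d(x)\le\delta$.

The condition weakens as $\theta$ grows. For semialgebraic data it always holds with some $\theta<2$, by the Łojasiewicz inequality [13], and we work in this range.

### 3.1. The exponents that occur

Our first result is the gap. The proofs for this subsection are given in Section 4.2.

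**Theorem 3.2.** *Let $\mathcal C=\mathcal C_{m_1,m_2}$ with $m_2\le1$. If $\mathrm{EB}(\theta)$ holds with $\theta<3/2$, then $\mathrm{EB}(1)$ holds with the same $\delta$. Its constant depends only on $\theta,\zeta,\delta,\beta,L_c,\Lambda$, and not on $m_1$ or the dimension.*

Say that $\theta$ *occurs* for $\mathcal C$ if some pair $(\mathcal M,c)$ satisfies $\mathrm{EB}(\theta)$ and fails $\mathrm{EB}(\theta')$ for all $1\le\theta'<\theta$.

**Theorem 3.3.** *Let $\mathcal C\ne\mathbb R^m$ be nonempty and cone reducible. The set of exponents in $[1,2)$ that occur for $\mathcal C$ is $\{1\}\cup[3/2,2)$ if $\mathcal C$ has no corner, and $[1,2)$ if it has one.*

For instance, the two polynomial inequalities $x_2\ge0$ and $x_1^2x_2\ge x_1^6$ on the unit sphere in $\mathbb R^3$ have exponent exactly $4/3$.

The endpoint $\theta=3/2$ corresponds to a quadratic error bound. For equations we can say how large its constant must be to force a linear bound. The statement is local, so we give it in Euclidean space. On a manifold, apply it to $c\circ\mathcal R_p$.

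**Theorem 3.4.** *Let $c:\mathbb R^n\to\mathbb R^m$ have an $L$-Lipschitz Jacobian near $p\in\mathcal X=c^{-1}(0)$. Suppose that*
$$\|c(x)\|\ge\kappa\operatorname{dist}(x,\mathcal X)^2\quad\text{near }p,\qquad\text{where }\kappa>L.$$
*Then near $p$ the set $\mathcal X$ is a $C^{1,1}$ submanifold with tangent space $\ker\nabla c(p)$ at $p$, and $\|c(x)\|\asymp\operatorname{dist}(x,\mathcal X)$. Both conclusions can fail when $\kappa=L$.*

**Remark 1.** Proposition 4.2 below also covers $\nu$-Hölder Jacobians in Euclidean space. A local bound $\operatorname{dist}(x,\mathcal X)=\mathcal O(\|c(x)\|^q)$ with $1/(1+\nu)<q<1$ is therefore equivalent to the classical bound with $q=1$. In this range, hypotheses of the type used in [1, 17] admit no additional systems of equations.

### 3.2. An algorithm and its optimality

Our method takes linearized exact penalty steps in a trust region, as in [7]. It estimates the gradient by recursive momentum [8], truncated as in [9, 14]. Let $\Pi$ be the projection onto the tangent ball of radius $L_f$, and let $G_S(x)$ be the average of $\operatorname{grad}\tilde f(x,\xi)$ over a batch $S$.

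> **Algorithm 3.1.** A Riemannian stochastic exact penalty method for (1.1).
>
> **Input:** $x_0\in\mathcal M$ with $d(x_0)\le\delta$, and parameters $\mu,\tau,K,b_0,b$.
>
> 1. Set $v_0=\Pi(G_S(x_0))$ with $|S|=b_0$.
> 2. For $k=0,\dots,2K-1$:
>    - Let $\eta_k$ minimize $\mu\langle v_k,\eta\rangle+\operatorname{dist}(c(x_k)+J_{x_k}\eta,\mathcal C)$ over $\eta\in T_{x_k}\mathcal M$ with $\|\eta\|\le\tau$.
>    - Set $x_{k+1}=\mathcal R_{x_k}(\eta_k)$.
>    - Draw a fresh batch $S$ of size $b$, and set $v_{k+1}=\Pi\big(G_S(x_{k+1})+(1-\tau)\mathcal T(v_k-G_S(x_k))\big)$.
> 3. Return $x_k$, with $k$ uniform in $\{K,\dots,2K-1\}$.

The subproblem uses no oracle calls. It can be restricted to the span of $v_k$ and the rows of $J_{x_k}$, so it is a convex program in at most $m+1$ variables.

**Theorem 3.5.** *Let $\mathcal C$ be any closed convex set, and let Assumptions 1 and 2 hold with $1\le\theta<2$. For $0<\epsilon\le\delta$, Algorithm 3.1 with the parameters (4.3) returns an $\epsilon$-stationary point. It uses $\mathcal O(\epsilon^{-\theta-1})$ constraint evaluations and $\mathcal O(\epsilon^{-3})$ samples.*

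For $\mathcal C=\mathcal C_{m_1,m_2}$, define
$$q(\theta)=\begin{cases}2,& m_2\le1\text{ and }\theta<3/2,\\ \theta+1,&\text{otherwise.}\end{cases}$$

**Theorem 3.6.** *Let $\mathcal C=\mathcal C_{m_1,m_2}$ with $m_1+m_2\ge1$, and let $1\le\theta<2$. The constants in Assumptions 1 and 2 can be fixed so that the following holds. Suppose that a randomized algorithm returns an $\epsilon$-stationary point on every instance, using a number of oracle calls bounded independently of the dimension. Then it makes $\Omega(\epsilon^{-q(\theta)})$ constraint evaluations in the worst case. This holds on unit spheres, from a feasible starting point, and with exact values and gradients of $f$.*

Both theorems are proved in Section 4.3.

**Corollary 3.7.** *In the setting of Theorem 3.6, the optimal number of constraint evaluations is $\Theta(\epsilon^{-q(\theta)})$. It is attained with $\mathcal O(\epsilon^{-3})$ samples.*

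*Proof.* The lower bound is Theorem 3.6. If $m_2\le1$ and $\theta<3/2$, then Theorem 3.2 allows us to apply Theorem 3.5 with exponent $1$. Otherwise apply Theorem 3.5 directly. ∎

## 4. Proof of main results

### 4.1. Common lemma

We first relate (1.2) to the distance from the feasible set. Both arguments are standard.

**Lemma 4.1.** (i) *Assume $\mathrm{EB}(\theta)$ with $\theta<2$. Put $\zeta'=(2-\theta)\zeta$ and $\gamma=1/(2-\theta)$, and let $0<d(x)\le\delta$. Then $d(x)\ge(\zeta'r(x))^\gamma$. Moreover, for each $t>0$ there is $x'\in\mathcal M$ with*
$$\|x'-x\|\le t,\qquad d(x')\le\big(d(x)-\zeta'\,t\,d(x)^{\theta-1}\big)_+.$$

(ii) *For every $x\in\mathcal M\setminus\mathcal X$,*
$$\|\operatorname{grad}g(x)\|\ge d(x)\Big(\frac{d(x)}{r(x)}-\Lambda r(x)\Big).\tag{4.1}$$
*Hence, if $d\ge\kappa r^\gamma$ near $\mathcal X$ with $1\le\gamma<2$, then $\mathrm{EB}(2-1/\gamma)$ holds.*

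*Proof.* (i) The function $e=d^{2-\theta}$ has gradient norm at least $\zeta'$ on $\{0<d\le\delta\}$. Follow its steepest descent curve from $x$ at unit speed. By compactness the curve continues until it reaches $\mathcal X$, and $e$ decreases along it at rate at least $\zeta'$. Thus $r(x)\le e(x)/\zeta'$. Stop the curve at time $t$, or earlier if it reaches $\mathcal X$. The endpoint satisfies $d(x')\le d(x)(1-\zeta't/e(x))_+^\gamma$, and the claim follows because $\gamma\ge1$.

(ii) Let $p$ be a nearest feasible point, and let $z=c(x)-\mathcal P_{\mathcal C}(c(x))$. Convexity gives $\langle z,c(x)-c(p)\rangle\ge d^2$. By (3.1), $\langle\operatorname{grad}g(x),x-p\rangle\ge d^2-\Lambda dr^2$, which proves (4.1).

By compactness, $r\to0$ as $d\to0$. Under the last hypothesis, small $d$ therefore gives $\Lambda r\le d/(2r)$, and hence $\|\operatorname{grad}g\|\ge d^2/(2r)\ge\frac12\kappa^{1/\gamma}d^{2-1/\gamma}$. ∎

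### 4.2. Proof of Section 3.1

The idea behind the gap is as follows. A small nonzero singular value $s$ at a feasible point creates an infeasible ball of radius about $s$. At its center the violation is only about $s^2$, which an error bound with $\gamma<2$ forbids.

The next proposition is local and does not use compactness.

**Proposition 4.2.** *Let $\mathcal C=\mathcal C_{m_1,m_2}$ with $m_2\le1$, let $p\in\mathcal X$, and let $\nu,\varrho\in(0,1]$. Suppose that (3.1) holds at $x=p$ for $\|x'-p\|,\|\eta\|\le\varrho$. Suppose also that $d\ge\kappa r^\gamma$ within distance $\varrho$ of $p$, where $1\le\gamma<1+\nu$. Then*
$$d(x)\ge\kappa_1r(x)\quad\text{whenever}\quad r(x)=\|x-p\|\le\varrho_1,$$
*where $\kappa_1,\varrho_1>0$ depend only on $\nu,\varrho,\kappa,\gamma,\beta,L_c,\Lambda$.*

*Proof.* We may assume $m_2=1$, by adding the inequality $-1\le0$ if necessary. Write $J=J_p$ and $Jw=(Aw,\langle a,w\rangle)$.

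*Step 1: a test for small slopes.* We claim that for each $N\ge1$ there is $s_N>0$ with the following property. Suppose that $z\in N_{\mathcal C}(c(p))$, a unit vector $v$ and $s>0$ satisfy
$$\|z\|\le N,\qquad J^\top z=sv,\qquad \operatorname{dist}(c(p)+tJv,\mathcal C)\le st\quad\text{for all }t\ge0.\tag{4.2}$$
Then $s\ge s_N$.

Define $t$ by $s=5N\Lambda t^\nu$. It suffices to bound $t$ from below, so assume $t\le\min\{\varrho/2,1/(4\beta)\}$. The vector $v$ is tangent, and $x=\mathcal R_p(tv)$ lies within $t/4$ of $p+tv$. If $x'\in\mathcal M$ and $\|x'-x\|\le t/4$, then $\langle v,x'-p\rangle\ge t/2$ and $\|x'-p\|\le3t/2$. Therefore
$$\langle z,c(x')-c(p)\rangle\ge\tfrac12st-\tfrac94N\Lambda t^{1+\nu}>0,$$
so $x'$ is infeasible. Hence $r(x)\ge t/4$. On the other hand, (3.1) and (4.2) give
$$d(x)\le st+\Lambda t^{1+\nu}\le6N\Lambda t^{1+\nu}.$$
The error bound now yields $t^{1+\nu-\gamma}\ge\kappa/(96N\Lambda)$, which proves the claim.

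*Step 2: the linearized system is well conditioned.* Let $s>0$ be a singular value of $A$, with unit vectors satisfying $Av=su$ and $A^\top u=sv$. Changing both signs if necessary, we have $\langle a,v\rangle\le0$. Then (4.2) holds with $z=(u,0)$. So every nonzero singular value of $A$ is at least $s_1$.

Put $a'=\mathcal P_{\ker A}a$ if the inequality is active at $p$, and $a'=0$ otherwise. Let $N=1+L_c/s_1$. If $a'\ne0$, write $a'=a+A^\top\lambda$ with $\|\lambda\|\le L_c/s_1$. For $v=a'/\|a'\|$ we have $Jv=(0,\|a'\|)$, so (4.2) holds with $z=(\lambda,1)$ and $s=\|a'\|$. Thus either $a'=0$ or $\|a'\|\ge s_N$.

*Step 3: normal directions have bounded multipliers.* Let $r=r(x)=\|x-p\|\in(0,\varrho]$, and put $n=\mathcal P_{T_p\mathcal M}(x-p)/r$. Take a tangent vector $w$ with $Aw=0$ and $\langle a',w\rangle\le0$. Then $d(\mathcal R_p(tw))=\mathcal O(t^{1+\nu})$ as $t\downarrow0$. Since $\gamma<1+\nu$, the error bound provides feasible points of the form $p+tw+o(t)$. Because $p$ is nearest to $x$, it follows that $\langle n,w\rangle\le0$.

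By Farkas' lemma, $n=A^\top u+\omega a'$ with $u\in\operatorname{range}A$ and $\omega\ge0$. If $a'=0$, we take $\omega=0$ and $\lambda=0$. The two summands are orthogonal and $\|n\|\le1$, so $\|u\|\le1/s_1$ and $\omega\le1/s_N$. Hence $n=J^\top z$ for
$$z=(u+\omega\lambda,\omega)\in N_{\mathcal C}(c(p)),\qquad\|z\|\le Z:=1/s_1+N/s_N.$$
Using the normal cone inequality, (3.1) and (2.1), we obtain
$$Z\,d(x)\ge\langle z,c(x)-c(p)\rangle\ge r\|n\|^2-Z\Lambda r^{1+\nu}\ge r\,(1-\beta^2r^2-Z\Lambda r^\nu).$$
This proves the result with $\kappa_1=1/(2Z)$. ∎

**Proof of Theorem 3.2.** Lemma 4.1(i) gives $d\ge(\zeta'r)^\gamma$ on $\{d\le\delta\}$, and $\gamma<2$ because $\theta<3/2$. Since $d\le L_cr$, Proposition 4.2 applies at every $p\in\mathcal X$ with $\nu=1$ and $\varrho=\delta/L_c$. By (4.1),
$$\|\operatorname{grad}g\|\ge\kappa_1d/2\quad\text{whenever}\quad r\le\varrho_2:=\min\{\varrho_1,\kappa_1/(2\Lambda)\}.$$
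At the remaining points of $\{d\le\delta\}$, we have $d\ge\delta_1:=(\zeta'\varrho_2)^\gamma$. There (1.2) gives $\|\operatorname{grad}g\|\ge\zeta\delta_1^{\theta-1}d$. ∎

**Proof of Theorem 3.3.** *Exponents that always occur.* A constant feasible map has exponent $1$. For $3/2\le\theta<2$, put $\gamma=1/(2-\theta)\ge2$. Choose a boundary point $\bar y$ and a unit vector $e\in N_{\mathcal C}(\bar y)$. On the unit circle let $c(x)=\bar y+|x_1|^\gamma e$. Then $d=|x_1|^\gamma$, and $\|\operatorname{grad}g\|\asymp|x_1|^{2\gamma-1}=d^\theta$ near $\mathcal X$.

*Sets without corners.* Every reducing cone is $\{0\}$ or a ray. After a rotation it has the form $\mathcal C_{m_1,m_2}$ with $m_2\le1$. Assume $\mathrm{EB}(\theta)$ with $\theta<3/2$. By Lemma 4.1(i) and (2.2), Proposition 4.2 applies to $\Xi\circ c$, with uniform constants, at all feasible points near a given one. Compactness of $\mathcal X$ gives $d\asymp r$ near $\mathcal X$, and Lemma 4.1(ii) gives $\mathrm{EB}(1)$.

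*Two inequalities.* Let $1<\theta<3/2$, $\gamma=1/(2-\theta)$ and $b=2/(\gamma-1)>2$. On the unit sphere in $\mathbb R^3$ consider
$$c_1(x)=-x_2\le0,\qquad c_2(x)=x_1^2(|x_1|^b-x_2)\le0.$$
The feasible set is $\{x_2\ge|x_1|^b\}$. On its boundary the gradient of $|x_1|^b-x_2$ is never parallel to $x$. Therefore $r\asymp u:=(|x_1|^b-x_2)_+$.

If $u\le2|x_1|^b$, then $(c_2)_+=x_1^2u\ge u^\gamma/2$. If $u>2|x_1|^b$, then $c_1=u-|x_1|^b\ge u/2$. So $d\ge\kappa r^\gamma$ near $\mathcal X$ for some $\kappa>0$. On the circle $x_2=0$ we have $d=u^\gamma$. By the two parts of Lemma 4.1, $\mathrm{EB}(\theta)$ holds and no smaller exponent does.

*General corners.* Let $\dim\mathcal K\ge2$. Choose a two-dimensional subspace $E\subset\operatorname{span}\mathcal K$ containing a relative interior point $y_0$ of $\mathcal K$. Scale $y_0$ so that the unit ball about it in $\operatorname{span}\mathcal K$ lies in $\mathcal K$. For $y\in E$ we then have $y+\operatorname{dist}(y,\mathcal K)y_0\in\mathcal K\cap E$. Hence $\operatorname{dist}(y,\mathcal K)\asymp\operatorname{dist}(y,\mathcal K\cap E)$ on $E$.

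The cone $\mathcal K\cap E$ is the nonpositive quadrant in some basis $e_1,e_2$ of $E$. Let $S$ be a local $C^2$ right inverse of $\Xi$ with $S(0)=\bar y$, and put $c=S(t_0(c_1e_1+c_2e_2))$ for a small $t_0>0$. By (2.2), its violation is comparable to that of the preceding example. The same argument shows that $\theta$ occurs. ∎

**Proof of Theorem 3.4.** The map $c(x)=Lx_1x_2$ on $\mathbb R^2$ has an $L$-Lipschitz gradient and satisfies $|c(x)|\ge L\min\{|x_1|,|x_2|\}^2$. Both conclusions fail for it at the origin.

Now let $\kappa>L$ and $p=0$. Let $P$ project onto the range of $\nabla c(0)$, and put $V=\ker\nabla c(0)$. By the implicit function theorem, $\mathcal N=\{Pc=0\}$ is locally a $C^{1,1}$ graph
$$\iota(v)=v+\chi(v),\qquad v\in V,\quad\chi(v)\in V^\perp,\quad\nabla\chi(0)=0,$$
and $\operatorname{dist}(x,\mathcal N)=\mathcal O(\|Pc(x)\|)$. It thus suffices to show that $\mathcal X=\mathcal N$ near $0$, that is, that $h=c\circ\iota=(I-P)c\circ\iota$ vanishes near $0$.

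Fix $\ell\in(L,\kappa)$. Since $(I-P)\nabla c(0)=0$ and $\nabla\iota(0)$ is an isometry, $\nabla h$ vanishes at $0$ and is $\ell$-Lipschitz nearby. Since $\mathcal X\subset\mathcal N$ and $\iota$ does not decrease distances, $\|h(v)\|\ge\kappa\operatorname{dist}(v,h^{-1}(0))^2$ near $0$. Dividing $h$ by $\ell$, we may assume $\ell=1<\kappa$. Choose $a$ with $\frac12<a<\kappa-\frac12$.

Suppose that $h(v_1)\ne0$ for points $v_1$ arbitrarily close to $0$. Let $v_0$ maximize $\|h(v)\|-a\|v-v_1\|^2$ over a small fixed closed ball about $0$, and put $b=\|h(v_0)\|$. The maximum is positive, so
$$a\|v_0-v_1\|^2<b\le\tfrac12\|v_0\|^2.$$
As $a>1/2$, this forces $\|v_0\|=\mathcal O(\|v_1\|)$. Hence $v_0$, and all points used below, are interior to the ball when $v_1$ is small.

Put $u=h(v_0)/b$. Stationarity at $v_0$ gives $w:=\nabla h(v_0)^\top u=2a(v_0-v_1)$, and so $\|w\|^2\le4ab$. By smoothness,
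$$\langle u,h(v)\rangle\ge b+\tfrac12\|w\|^2-\tfrac12\|v-v_0-w\|^2.$$
Thus $\operatorname{dist}(v_0+w,h^{-1}(0))^2\ge2b+\|w\|^2$. By maximality of $v_0$,
$$\|h(v_0+w)\|\le b+(1+a)\|w\|^2\le(\tfrac12+a)(2b+\|w\|^2),$$
where the last step uses $\|w\|^2\le4ab$. Together these give $\kappa\le\frac12+a$, a contradiction. ∎

### 4.3. Proof of Section 3.2

**Proof of Theorem 3.5.** Put $s=\zeta'(\epsilon/4)^{\theta-1}\le1$ and
$$\begin{gathered}\mu=\frac s{8L_f},\qquad\tau=\frac{\mu\epsilon}{8\Lambda L_c},\qquad K=\Big\lceil\frac{4(\Delta+\epsilon/\mu)}{\tau\epsilon}\Big\rceil,\\ b_0=1+\Big\lceil\frac{16\sigma^2}{\epsilon^2}\Big\rceil,\qquad b=1+\Big\lceil\frac{32\tau(\sigma^2+\tilde L^2)}{\epsilon^2}\Big\rceil.\end{gathered}\tag{4.3}$$
Then $\tau\asymp\epsilon^\theta$ and $\epsilon/\mu=\mathcal O(1)$. So $K=\mathcal O(\epsilon^{-\theta-1})$ and $b_0+2Kb=\mathcal O(\epsilon^{-3})$. Write $d_k=d(x_k)$, $J_k=J_{x_k}$ and $\ell_k(\eta)=\operatorname{dist}(c(x_k)+J_k\eta,\mathcal C)$.

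*Feasibility.* Since $\|v_k\|\le L_f$, every admissible $\eta$ satisfies
$$d_{k+1}\le\ell_k(\eta_k)+\Lambda\tau^2\le\ell_k(\eta)+s\tau/4+\Lambda\tau^2.$$
Note that $\Lambda\tau\le s/64$ and $s\tau\le\epsilon/4$. Taking $\eta=0$ gives $d_{k+1}\le d_k+s\tau/2$.

If $\epsilon/4\le d_k\le\delta$, take $x'$ from Lemma 4.1(i) with $t=\tau$, and let $\eta$ be the tangent part of $x'-x_k$. Then $\ell_k(\eta)\le d_k-s\tau+\Lambda\tau^2$, so $d_{k+1}\le d_k-s\tau/2$. Since $K\ge2/(s\tau)$, it follows that $d_k\le\epsilon/2$ for all $k\ge K$, on every sample path.

*Estimation error.* Let $e_k=v_k-\operatorname{grad}f(x_k)$. Before truncation, $e_{k+1}$ is $(1-\tau)\mathcal Te_k$ plus two conditionally centered terms. These are the centered versions of $\tau G_S(x_{k+1})$ and $(1-\tau)(G_S(x_{k+1})-\mathcal TG_S(x_k))$. Truncation does not increase the error, so
$$\mathbb E\|e_{k+1}\|^2\le(1-\tau)\mathbb E\|e_k\|^2+2\tau^2(\sigma^2+\tilde L^2)/b.$$
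By induction, $\mathbb E\|e_k\|^2\le\epsilon^2/16$.

*Stationarity.* Put $y_k=\mathcal P_{\mathcal C}(c(x_k)+J_k\eta_k)$. For $k\ge K$ we have $\|c(x_k)-y_k\|\le d_k+L_c\tau\le\epsilon$.

Optimality of $\eta_k$ provides a subgradient $\mu z_k$ of $\operatorname{dist}(\cdot,\mathcal C)$ at $c(x_k)+J_k\eta_k$ such that $\eta_k$ minimizes $\langle v_k+J_k^\top z_k,\cdot\rangle$ over the tangent ball. In particular $z_k\in N_{\mathcal C}(y_k)$, and the subgradient inequality gives
$$\mu\langle v_k,\eta_k\rangle+\ell_k(\eta_k)\le d_k-\mu\tau\|v_k+J_k^\top z_k\|.$$
Let $\Phi_k=f(x_k)+d_k/\mu$. Assumption 1.C and (3.1) now yield
$$\|\operatorname{grad}f(x_k)+J_k^\top z_k\|\le\frac{\Phi_k-\Phi_{k+1}}\tau+2\|e_k\|+\frac{2\Lambda\tau}\mu.$$
Average over $K\le k<2K$ and take expectations. The three terms contribute at most $\epsilon/4$, $\epsilon/2$ and $\epsilon/4$. ∎

For the lower bound we adapt the chain of Carmon, Duchi, Hinder and Sidford [6]. The chain is placed in the constraint, where a large multiplier amplifies it. To preserve the error bound, we keep its amplitude at $\mathcal O(\epsilon)$. We therefore use many chains in succession, and transfer the gain from each completed chain to the objective.

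Fix three smooth functions on $\mathbb R$:

- $\psi_0$ is even, takes values in $[0,1]$, vanishes on $[-2,2]$, equals $1$ for $|t|\ge3$, and has $|\psi_0'|\le2$.
- $\psi_1$ is odd, $0\le\psi_1'\le1$, $\psi_1'=1$ on $[-3,3]$, and $\psi_1'=0$ for $|t|\ge4$.
- $\psi_2$ is odd, $0\le\psi_2'\le1$, $\psi_2'=1$ for $2\le|t|\le3$, and $\psi_2'=0$ for $|t|\le1$ and $|t|\ge4$.

Note that $|\psi_0'|\le2\psi_2'$. For $a\in\mathbb R^{2T}$ and $w\in\mathbb R$, with the convention $\psi_0(a_0)=1$, let
$$\varphi(a,w)=-\frac1T\sum_{i=1}^{2T}\big[20\psi_2(a_i)+\psi_0(a_{i-1})\psi_1(a_i)\big]-\frac{\psi_1(w)}T\sum_{i>T}\psi_0(a_i).$$
For $w\in\mathbb R^B$ and $a^1,\dots,a^B\in\mathbb R^{2T}$, write $p_j=\psi_0(w_j)$ and $\varphi_j=\varphi(a^j,w_j)$, and define
$$\phi=\sum_{j=1}^Bp_1\cdots p_{j-1}(1-p_j)\,\varphi_j,\qquad F=-1100\sum_{j=1}^B\psi_2(w_j).$$
Order the coordinates into $B(T+1)$ *levels*, block by block. Block $j$ contributes the singletons $a^j_1,\dots,a^j_T$, followed by one level consisting of $a^j_{T+1},\dots,a^j_{2T}$ and $w_j$.

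**Lemma 4.3.** (i) *We have $|\phi|\le132$. In the variables $(w,a/\sqrt T)$, the gradient and Hessian of $\phi$ are bounded by an absolute constant. The partial derivatives of $F$ and $\phi$ vanish in every coordinate of modulus at least $4$.*

(ii) *On the set where all coordinates of levels above $k$ have modulus less than $1$, $F$ depends only on the levels up to $k$, and $\phi$ depends only on the levels up to $k+1$.*

(iii) *Let $|w_B|<3$ and $\frac12\le\vartheta\le2$, and put $H=F+\vartheta\phi$. Then some $\partial H/\partial w_j$ is at most $-1/2$, or some $\partial H/\partial a_i^j$ is at most $-1/(2T)$.*

*Proof.* (i) We have $|\varphi|\le2(60+4)+4=132$. The weights in $\phi$ are nonnegative and sum to at most $1$, so $|\phi|\le132$. The Hessian of $\varphi$ in $a$ is tridiagonal, and every derivative involving $a$ is $\mathcal O(1/T)$. Thus $\varphi$ has bounded gradient and Hessian in the scaled variables. This bounds the pure $a$-derivatives of $\phi$.

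For the other derivatives, write
$$\frac{\partial\phi}{\partial w_l}=p_1\cdots p_{l-1}\big[\psi_0'(w_l)(R_l-\varphi_l)+(1-p_l)\,\partial_w\varphi_l\big],\quad R_l=\sum_{j>l}p_{l+1}\cdots p_{j-1}(1-p_j)\varphi_j.\tag{4.4}$$
Since $1-\psi_0$ is nonnegative with bounded second derivative, $(\psi_0')^2=\mathcal O(1-\psi_0)$. Hence the square of (4.4), and the squared norm of its gradient in $a/\sqrt T$, are $\mathcal O(p_1\cdots p_{l-1}(1-p_l))$. These products sum over $l$ to at most $1$.

For $k<l$, the square of $\partial^2\phi/\partial w_k\partial w_l$ is at most a constant times
$$(1-p_k)(1-p_l)\prod_{i<l,\ i\ne k}p_i.$$
This is the probability that independent trials with success probabilities $p_i$ have their first two failures at $k$ and $l$. These products also sum to at most $1$. The diagonal entries are bounded, so the Hessian is bounded. The last assertion follows from the supports of $\psi_0',\psi_1',\psi_2'$.

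(ii) The claim for $F$ holds because $\psi_2=0$ on $[-1,1]$. Let level $k+1$ belong to block $j$. Then $p_j=0$, so later blocks do not enter $\phi$. This settles the case where level $k+1$ is the last of its block. Otherwise it is $a_i^j$ with $i\le T$. Then $\psi_0(a_l^j)=\psi_2(a_l^j)=0$ for $l\ge i$, so $\varphi_j$ depends only on $a^j_1,\dots,a^j_i$.

(iii) Let $j$ be the first index with $|w_j|<3$. If $|w_j|\ge2$, then (4.4) and $\partial_w\varphi\le0$ give $\partial H/\partial w_j\le-1100+2\cdot2\cdot264<-1$.

If $|w_j|<2$, block $j$ has weight $1$. If moreover all $|a^j_i|\ge3$, then $\partial_w\varphi_j=-1$ and $\partial H/\partial w_j\le-\vartheta$. Otherwise let $i$ be the first index with $|a_i^j|<3$. Then
$$T\,\partial\varphi_j/\partial a_i^j\le-20\psi_2'(a_i^j)-1+8|\psi_0'(a_i^j)|\le-1.\qquad∎$$

**Proof of Theorem 3.6.** Let $\epsilon$ be sufficiently small. We prove the bound for accuracy $\epsilon/2$.

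*The instances.* Set
$$\rho=\epsilon^{2-\theta},\qquad s=\epsilon/\rho=\epsilon^{\theta-1},\qquad B=\Big\lfloor\frac1{200\rho}\Big\rfloor,\qquad T=\Big\lfloor\frac{\rho^2}{25\epsilon^3}\Big\rfloor.$$
Then $\epsilon\le\rho\to0$ and $BT\asymp\epsilon^{-\theta-1}$.

Let $\mathcal M$ be the unit sphere of points $x=(\bar x,t)\in\mathbb R^n\times\mathbb R$, and let $x_0=(e_1,0)$. Given orthonormal vectors $u_j,u_i^j\in e_1^\perp$, put
$$w_j=\langle u_j,\bar x\rangle/\sqrt\rho,\qquad a^j_i=\langle u^j_i,\bar x\rangle\sqrt{T/\epsilon},\qquad f=t+\rho F.$$
Let $h(t)=st+\operatorname{sign}(t)(|t|-140\rho)_+^2$. We use three constraint systems:
$$\begin{aligned}
\text{(I)}\quad&c_1=\epsilon\phi-h(t)=0;\\
\text{(II)}\quad&c_1=\epsilon\phi-h(t)+100(t-\tfrac14)_+^2\le0;\\
\text{(III)}\quad&c_1=\epsilon\phi-st\le0,\qquad c_2=(t+140\rho)(t-\tfrac12)\le0.
\end{aligned}$$
They serve $m_2=0$, $m_2=1$ and $m_2\ge2$, respectively. Any further constraints are identically zero.

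Systems (I) and (II) are needed only for $\theta=1$ and $\theta\ge3/2$. Indeed, for $1<\theta<3/2$ the instance with $\theta=1$ satisfies $\mathrm{EB}(\theta)$ and gives the bound $\epsilon^{-2}$.

The point $x_0$ is feasible. Lemma 4.3(i), $\epsilon\le\rho$ and $B\rho\le1$ show that Assumption 1 holds with absolute constants.

*Two common facts.* Take $\delta=1/200$. On $\{d\le\delta\}$ we have $t\ge-1/10$. We also have $t\le1/10$, $t\le1/2$ and $t\le3/5$ in (I), (II) and (III), respectively.

Let $G$ be any linear combination of the Euclidean gradients of $f$ and the $c_i$. By Lemma 4.3(i), $G$ lies in the span of the $t$-axis and those vectors $u$ whose coordinates have modulus below $4$. On $\{d\le\delta\}$, the component of $x$ in this span has squared norm at most $t^2+16B\rho+32B\epsilon\le3/4$. Therefore
$$\|\mathcal P_{T_x\mathcal M}G\|\ge\|G\|/2.\tag{4.5}$$

The second fact is that, on $\{d\le\delta\}$,
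$$t>\tfrac1{10}\ \text{ and }\ c_i\ge-\epsilon\quad\Longrightarrow\quad\partial_tc_i\ge\tfrac14.\tag{4.6}$$
In (II), the hypotheses force $t>1/4$, and then $100(t-\frac14)^2\ge1/25$. This term has derivative at least $4$, while $h'\le2$. In (III), they force $i=2$ and $t\ge2/5$.

*The error bound.* By (4.5) it suffices to bound $|\partial_tg|$ from below, and (4.6) does so for $t>1/10$. Let $|t|\le1/10$.

In (I) and (II) we have $|\partial_tg|=h'(t)\,d$. If $\theta=1$, then $h'\ge1$. If $\theta\ge3/2$, then $\epsilon^{\theta-1}\le h'\le1$ and $1/(\theta-1)\le2$. Hence
$$d\le272\epsilon+h'(t)^2\le273\,h'(t)^{1/(\theta-1)}.$$

In (III) we have $|\partial_tg|\ge s(c_1)_++\frac14(c_2)_+$ and $(c_1)_+\le272\epsilon+2(c_2)_+$. If $(c_2)_+\ge\epsilon$, then $d\le275(c_2)_+$, so $|\partial_tg|\ge d/1100$. Otherwise $d\le275\epsilon$, so $|\partial_tg|\ge sd/4\ge d^\theta/1100$.

Thus $\mathrm{EB}(\theta)$ holds with absolute constants in every case.

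*No stationary point has $|w_B|<3$.* Suppose that $|w_B|<3$, and that $y\in\mathcal C$ and $z\in N_{\mathcal C}(y)$ satisfy
$$\|c(x)-y\|\le\epsilon,\qquad\|\operatorname{grad}f(x)+J_x^\top z\|\le\epsilon.\tag{4.7}$$
By (4.5), $G=\nabla f+\nabla c^\top z$ has norm at most $2\epsilon$. Its $t$-component is $1+\sum_iz_i\partial_tc_i$, and $z_i\neq0$ implies $|c_i|\le\epsilon$. Inequality multipliers are nonnegative, so (4.6) excludes $t>1/10$.

In (III), $c_1\le\epsilon$ gives $t\ge-133\rho$. Hence $c_2\le-14\rho/5<-\epsilon$ and $z_2=0$. In all three cases we conclude that $z_1\ne0$, so $|c_1|\le\epsilon$ and $|t|\le133\rho$. Near $x$ we therefore have $c_1=\epsilon\phi-st$.

The $t$-component of $G$ now shows that $\vartheta=sz_1\in[\frac12,2]$. The $\bar x$-component is $\rho\nabla_{\bar x}(F+\vartheta\phi)$. Lemma 4.3(iii) gives
$$\|G\|\ge\min\Big\{\frac{\sqrt\rho}2,\ \frac\rho{2\sqrt{\epsilon T}}\Big\}>2\epsilon,$$
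a contradiction.

*Hiding the last level.* We use the random rotation argument of [6, 19]. Suppose that an algorithm makes at most $Q$ calls, of which at most $BT$ are constraint evaluations. Choose the $N=B(2T+1)$ vectors $u$ as a uniformly random orthonormal family in $e_1^\perp$.

Consider a modified run. After $k$ constraint evaluations, a call to $f$ is answered using the function obtained by setting the levels above $k$ to zero. A call to $c$ is answered in the same way, with the levels above $k+1$ set to zero.

In this run, a query or output produced after $k$ constraint evaluations depends only on the random seed and the vectors of levels up to $k$. Conditionally on these, each later vector $u$ is uniform on the unit sphere of a subspace of dimension at least $n-1-N$. Hence $\mathbb E\langle u,\bar x\rangle^2\le1/(n-1-N)$.

By Markov's inequality and a union bound, all the corresponding coordinates have modulus below $1$, except with probability at most
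$$\frac{(Q+1)NT}{\epsilon\,(n-1-N)}.$$
This is less than $1/2$ for large $n$. Outside the exceptional event, Lemma 4.3(ii) shows by induction that the modified run is the true run. Its output then has $|w_B|<1$, so (4.7) fails for every pair $(y,z)$.

For some fixed family of vectors, (4.7) therefore fails with probability above $1/2$. On that instance the output is not $(\epsilon/2)$-stationary. Since $BT\asymp\epsilon^{-\theta-1}$, the theorem follows. ∎

## 5. Conclusion

The error bound exponent of a constraint on a compact manifold is restricted by the geometry of the target set. Without corners, a cone reducible constraint either satisfies the linear error bound or has exponent at least $3/2$. With a corner, every intermediate exponent appears. For systems of equalities and inequalities, this distinction decides whether the optimal evaluation complexity is continuous in $\theta$. It remains to classify the exponents of convex sets that are not cone reducible, and to find the sharp threshold constant in the presence of an inequality.
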